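\documentclass[letterpaper,10pt,journal,onecolumn]{IEEEtran}
\usepackage{mathtools,amsfonts,amssymb,amsthm}

\DeclareMathOperator{\TR}{Tr}
\DeclareMathOperator{\SPAN}{span}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand\OO{\mathcal O}
\newcommand\F{\mathcal F}
\newcommand\R{\mathbb R}
\newcommand\E{\mathbb E}
\newcommand\PR{\mathbb P}
\newcommand\Ind{\mathbf 1}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Exact Rate of Convergence and Almost Sure Limit of Switched Least Squares
for Markov Jump Linear Systems without Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the switched least squares estimator for autonomous Markov jump linear
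systems (MJS) whose state and mode are observed. The estimator is known to have
almost sure error $\OO(\sqrt{\log T/T})$ when the system is stable in the
average sense. We sharpen this rate and remove the stability assumption. First,
we show that the error is $\OO(\sqrt{\log\log T/T})$, and compute the exact
constant, whenever the state grows at most polynomially or the system is
irreducible. With two or more modes, this covers Lebesgue almost every system,
including explosive ones. For irreducible systems that are not mean square
stable, the error is $\OO(1/\sqrt T)$ almost surely. Second, for i.i.d.\ noise we
show that the estimator converges almost surely for \emph{every} MJS, and we
identify the limit. This gives a necessary and sufficient condition for strong
consistency. Worked examples illustrate the results.
\end{abstract}

\section{Introduction}

A Markov jump linear system (MJS) is a linear system whose matrix is selected at
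each step by a finite Markov chain. Such models describe, for instance, feedback
loops with packet losses or component failures. Their stability and control are
well understood when the matrices are known~\cite{costa}. When the matrices must
be learned from one trajectory, the natural method is to solve one least squares
problem per mode. It is then desirable to have guarantees that do not presuppose
stability, since stability depends on the unknown matrices.

For systems with a single mode, the almost sure theory of least squares is
mature. Lai and Wei~\cite{lw82} bounded the error of a general stochastic
regression by the extreme eigenvalues of its design matrix. Autoregressions with
stable, unit and explosive roots are treated in~\cite{lw83,lw85,nielsen05}, and
the rate $\sqrt{\log\log T/T}$ is classical in the stable case.
Nielsen~\cite{nielsen08} showed that least squares is inconsistent when an
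explosive eigenvalue has geometric multiplicity greater than one; see also
Phillips and Magdalinos~\cite{pm}. The cause is a component of the state that
can be written in terms of future noise. Iterated logarithm bounds are also
available for general self-normalized martingales~\cite{wwr}, but they contain
the logarithm of the condition number of the design, which need not stay bounded
for an MJS.

Much less is known when there are several modes. Finite-sample bounds for least
squares have been proved for mean square stable MJS~\cite{sattar}, for stable or
marginally stable switched systems~\cite{shi}, and for marginally mean square
stable bilinear systems~\cite{bilinear}. A different method, set-membership
estimation, is consistent for switched systems with bounded noise~\cite{ha}. The
closest work is that of Sayedana, Afshari, Caines and Mahajan~\cite{sacm}. They
prove that switched least squares has almost sure error $\OO(\sqrt{\log T/T})$
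provided $\sum_{t<T}\|x_t\|^2=\OO(T)$, a property called stability in the average
sense. To our knowledge this is the best available almost sure guarantee for the
method. It leaves open the true rate, and also what the method does when the
state is heavy-tailed, null recurrent or explosive.

\subsection{Contributions}
\begin{itemize}
\item We prove the rate $\OO(\sqrt{\log\log T/T})$ under martingale difference
noise, with the exact constant when the noise covariance converges
(Theorem~\ref{thm:rate}). The result covers every system that is stable in the
average sense, every system with a negative Lyapunov exponent, and every
irreducible system, however unstable.
\item We show that the iterated logarithm comes only from the directions in which
the state has bounded variance. On their orthogonal complement the error is
$\OO(1/\sqrt T)$ almost surely.
\item For i.i.d.\ noise and arbitrary, possibly singular, system matrices, we
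compute the almost sure limit of the estimator (Theorem~\ref{thm:limit}). This
characterizes strong consistency and extends the single-mode picture
of~\cite{nielsen08,pm} to MJS. Switching creates a new effect: two explosive
systems with the same Lyapunov exponents and the same invariant subspaces can
differ in whether least squares is consistent.
\item We show that stability in the average sense is equivalent to mean square
stability (Proposition~\ref{prop:avg}). Hence every system that is not mean
square stable lies outside the hypotheses of~\cite{sacm}.
\end{itemize}

\subsection{Organization}
Sec.~\ref{sec:model} contains the model and the main results, and
Sec.~\ref{sec:proofs} contains their proofs. Sec.~\ref{sec:disc} relates our
hypotheses to the usual notions of stability. Examples are worked out in
Sec.~\ref{sec:ex}, and Sec.~\ref{sec:concl} lists what remains open.

\subsection{Notation}
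We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|B\|_\infty$ for the
largest absolute entry of a matrix $B$, and $B^\dagger$ for its pseudoinverse.
The semidefinite order is $\preceq$, and $e_1,\dots,e_n$ is the standard basis.
For a linear space $\mathcal M$ of matrices, $\mathcal Mx=\{Bx:B\in\mathcal M\}$.
The letter $c$ denotes a deterministic constant that may change from line to
line. In almost sure (a.s.) statements, the constant in $\OO(\cdot)$ may depend
on the sample path. Sums over $t<T$ start at $t=0$.

\section{System model and problem formulation}\label{sec:model}

The mode $s_t\in\mathcal S=\{1,\dots,k\}$ is an irreducible aperiodic Markov
chain with transition matrix $P$ and stationary distribution $\pi$. The state
$x_t\in\R^n$ starts from a fixed $x_0$ and satisfies
\begin{equation}\label{eq:model}
x_{t+1}=A_{s_t}x_t+w_t,\qquad t\ge0,
\end{equation}
where $A_1,\dots,A_k\in\R^{n\times n}$. Extend the chain to negative times by
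running the reversed chain from $s_0$. For any initial distribution, the
resulting law is absolutely continuous with respect to the stationary one. It
therefore suffices to prove almost sure statements for the stationary two-sided
chain $s=\{s_t\}_{t\in\mathbb Z}$, and all expectations below refer to that
chain. Let $\F_t=\sigma(s,w_0,\dots,w_{t-1})$ and $C_t=\E[w_tw_t^\top\mid\F_t]$.

\begin{assumption}\label{ass:mds}
The noise is independent of $s$ and $\E[w_t\mid\F_t]=0$. For some $\alpha>2$,
almost surely,
\[
\sup_t\E[\|w_t\|^\alpha\mid\F_t]<\infty,\qquad
\liminf_{T\to\infty}\lambda_{\min}\Big(\frac1T\sum_{t<T}w_tw_t^\top\Big)>0 .
\]
\end{assumption}
This is the noise model of~\cite{sacm}. We have made explicit the independence of
noise and switching, which is used in the proof of Proposition~1 there. Our
second theorem uses a special case.

\begin{assumption}\label{ass:iid}
The noise is i.i.d.\ and independent of $s$, with mean zero, covariance
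$C\succ0$, and $\E\|w_0\|^\alpha<\infty$ for some $\alpha>2$.
\end{assumption}

Let $\Phi_{t,\tau}=A_{s_{t-1}}\cdots A_{s_\tau}$ for $\tau<t$, and
$\Phi_{t,t}=I$. The top Lyapunov exponent is the a.s.\ constant limit
$\gamma=\lim_t t^{-1}\log\|\Phi_{t,0}\|\in[-\infty,\infty)$. A \emph{path} from
$j$ to $i$ is a sequence $j=j_0,\dots,j_l=i$, $l\ge0$, all of whose transitions
have positive probability. Let $\mathcal A_{i,j}$ be the linear span of the
products $A_{j_{l-1}}\cdots A_{j_0}$ over all such paths, the empty product being
$I$.

\begin{definition}
The system is \emph{mean square stable} (MSS) if $\E\|\Phi_{t,0}\|^2\to0$
geometrically (see~\cite[Theorem~3.9]{costa} for equivalent forms). It is
\emph{stable in the average sense} if $\sum_{t<T}\|x_t\|^2=\OO(T)$ a.s. We write
$\Omega_{\rm poly}$ for the event that $\|x_t\|=\OO(t^K)$ for some $K<\infty$.
\end{definition}

\begin{definition}
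The system is \emph{irreducible} if
$\sum_{j':P_{jj'}>0}\mathcal A_{i,j'}x=\R^n$ for all $i,j\in\mathcal S$ and
$x\ne0$.
\end{definition}
When all entries of $P$ are positive, irreducibility says that $A_1,\dots,A_k$
have no common invariant subspace other than $\{0\}$ and $\R^n$. It places no
restriction on the size of the matrices.

\subsection{System identification and switched least squares estimates}
The switched least squares estimate of $A_i$~\cite{sacm} is
\[
\hat A_{i,T}\in\argmin_{A\in\R^{n\times n}}\sum_{t<T:\,s_t=i}\|x_{t+1}-Ax_t\|^2 .
\]
It is \emph{strongly consistent} if $\hat A_{i,T}\to A_i$ a.s. Put
\[
X_{i,T}=\sum_{t<T:\,s_t=i}x_tx_t^\top,\qquad
M_{i,T}=\sum_{t<T:\,s_t=i}w_tx_t^\top .
\]
Whenever $X_{i,T}$ is invertible, $\hat A_{i,T}-A_i=M_{i,T}X_{i,T}^{-1}$.

\subsection{The main results}
The rate is governed by the subspace of directions that have bounded variance in
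mode $i$,
\[
\mathcal U_i=\Big\{v\in\R^n:\sum_{l\ge0}
\E\big[\Ind\{s_l=i\}\|\Phi_{l,0}^\top v\|^2\big]<\infty\Big\}.
\]
Let $\Pi_i$ be the orthogonal projection onto $\mathcal U_i$. For $C\succ0$,
consider the coupled Lyapunov recursion
\begin{equation}\label{eq:lyap}
G_{i,0}=0,\qquad G_{i,m+1}=\pi(i)C+\sum_{j}P_{ji}A_jG_{j,m}A_j^\top .
\end{equation}
It may diverge. However, Lemma~\ref{lem:moment} shows that
$H_i(C)=\lim_{m\to\infty}G_{i,m}^{-1}$ exists for every system and has range
$\mathcal U_i$.

\begin{theorem}\label{thm:rate}
Let Assumption~\ref{ass:mds} hold and let $i\in\mathcal S$. The following
statements hold a.s.\ if the system is irreducible. For an arbitrary system they
hold a.s.\ on $\Omega_{\rm poly}$.
\begin{enumerate}
\item[(a)] We have
\[
\|\hat A_{i,T}-A_i\|=\OO\Big(\sqrt{\frac{\log\log T}{T}}\Big),\qquad
\|(\hat A_{i,T}-A_i)(I-\Pi_i)\|=\OO\Big(\frac1{\sqrt T}\Big).
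\]
\item[(b)] Suppose also that $C_t\to C\succ0$ a.s., and write $H_i=H_i(C)$. Then
$TX_{i,T}^{-1}\to H_i$ and, for all $u,v\in\R^n$,
\begin{equation}\label{eq:lil}
\limsup_{T\to\infty}\sqrt{\frac{T}{2\log\log T}}\;u^\top(\hat A_{i,T}-A_i)v
=\sqrt{(u^\top Cu)(v^\top H_iv)} .
\end{equation}
In particular,
\begin{equation}\label{eq:lilnorm}
\limsup_{T\to\infty}\sqrt{\frac{T}{2\log\log T}}\;\|\hat A_{i,T}-A_i\|_\infty
=\sqrt{\|C\|_\infty\|H_i\|_\infty},
\end{equation}
and the same identity holds with the spectral norm throughout.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:rate}
Under Assumption~\ref{ass:mds}, the conclusions of Theorem~\ref{thm:rate} hold
a.s.\ in each of the following cases:
\begin{enumerate}
\item[(i)] the system is stable in the average sense;
\item[(ii)] $\gamma<0$;
\item[(iii)] $k\ge2$ and $(A_1,\dots,A_k)$ lies outside the zero set of a certain
nonzero polynomial, which depends only on $n$ and $P$.
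\end{enumerate}
Moreover, if the system is irreducible and not MSS, then
$\|\hat A_{i,T}-A_i\|=\OO(1/\sqrt T)$ a.s.\ for every $i$.
\end{corollary}

\begin{remark}
Case (i) is the setting of~\cite[Theorems~1 and~2]{sacm}. There $H_i\succ0$ by
Proposition~\ref{prop:avg}, so the constant in~\eqref{eq:lilnorm} is positive and
the rate cannot be improved. In all cases $H_i\preceq(\pi(i)C)^{-1}$. The
constant is therefore at most
$\sqrt{\lambda_{\max}(C)/(\pi(i)\lambda_{\min}(C))}$, whatever the system
matrices are.
\end{remark}

Theorem~\ref{thm:rate} cannot hold for all systems, because least squares may be
inconsistent. To describe the general case we use the multiplicative ergodic
theorem for possibly singular matrices. The splitting is from~\cite{flq} and the
tempered estimates are from~\cite{df}. We need the following statement.

Let $\mathcal E_t$ be the sum of the Oseledets spaces at time $t$ with positive
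exponent, and let $J_t$ be the projection onto $\mathcal E_t$ along the sum of
the other Oseledets spaces. Then $J_t$ is a measurable function of the shifted
chain $\{s_{t+l}\}_{l\in\mathbb Z}$, we have $A_{s_t}J_t=J_{t+1}A_{s_t}$, and
$A_{s_t}$ maps $\mathcal E_t$ bijectively onto $\mathcal E_{t+1}$. For
$\tau\le t$ put $\Psi_{\tau,t}=(\Phi_{t,\tau}|_{\mathcal E_\tau})^{-1}J_t$. There
is $\lambda>0$ such that, for each $\varepsilon>0$ and some a.s.\ finite
$c_\varepsilon(s)$,
\begin{equation}\label{eq:met}
\|\Phi_{t,\tau}(I-J_\tau)\|\le c_\varepsilon(s)e^{\varepsilon t},\qquad
\|\Psi_{\tau,t}\|\le c_\varepsilon(s)e^{\varepsilon\tau-\lambda(t-\tau)},
\qquad 0\le\tau\le t .
\end{equation}
If $\gamma\le0$, then $J_t=0$.

Define the Green kernel and the initial value of the explosive part by
\[
\Lambda_{t,\tau}=
\begin{cases}\Phi_{t,\tau+1}(I-J_{\tau+1}),&\tau<t,\\
-\Psi_{t,\tau+1},&\tau\ge t,\end{cases}
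\qquad
z=J_0x_0+\sum_{\tau\ge0}\Psi_{0,\tau+1}w_\tau\in\mathcal E_0 .
\]
Let $\mathcal N_i$ be the deterministic subspace of all $v$ with
$\sum_{\tau\in\mathbb Z}\E[\Ind\{s_0=i\}\|\Lambda_{0,\tau}^\top v\|^2]<\infty$.
For $u,v\in\mathcal N_i$ set
\[
\Gamma_i(u,v)=\sum_{\tau\in\mathbb Z}
\E\big[\Ind\{s_0=i\}\,u^\top\Lambda_{0,\tau}C\Lambda_{0,\tau}^\top v\big],
\qquad
b_i(v)=C\,\E\big[\Ind\{s_0=i\}\,\Lambda_{0,0}^\top v\big].
\]
The ranges of $\Lambda_{0,-1}$ and $\Lambda_{0,0}$ together span $\R^n$, so
$\Gamma_i$ is an inner product on $\mathcal N_i$. Finally, define the random
subspace
\[
\mathcal D_i=\mathcal N_i\cap(\mathcal A_{i,s_0}z)^\perp .
\]

\begin{theorem}\label{thm:limit}
Let Assumption~\ref{ass:iid} hold and let $A_1,\dots,A_k$ be arbitrary. Almost
surely, for each $i\in\mathcal S$, we have
$\liminf_T\lambda_{\min}(X_{i,T})/T>0$, the subspace $\mathcal D_i$ equals
$\{v:v^\top X_{i,T}v=\OO(T)\}$, and
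\begin{equation}\label{eq:limit}
\lim_{T\to\infty}\hat A_{i,T}=A_i+\sum_{r}b_i(u_r)u_r^\top ,
\end{equation}
where $\{u_r\}$ is any $\Gamma_i$-orthonormal basis of $\mathcal D_i$.
Consequently, $\hat A_{i,T}$ is strongly consistent if and only if $b_i$ vanishes
on $\mathcal D_i$ almost surely.
\end{theorem}

Call the system \emph{regular} if, a.s., for each $i$ there is a vector
$\zeta\in\mathcal E_0$ with
$\mathcal A_{i,s_0}\zeta=\SPAN(\mathcal A_{i,s_0}\mathcal E_0)$. This always
holds when $\dim\mathcal E_0\le1$. For $k=1$ it is the classical condition that
every explosive eigenvalue has geometric multiplicity one~\cite{nielsen08}.

\begin{corollary}\label{cor:cons}
Under Assumption~\ref{ass:iid}, switched least squares is strongly consistent if
$\gamma\le0$. It is also strongly consistent if the system is regular and $w_0$
has a density.
\end{corollary}

\section{Proofs of the main results}\label{sec:proofs}

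Fix a mode $i$, drop it from the subscripts of
$X,M,\hat A,G,H,\Pi,\mathcal U,\mathcal N,\mathcal D,\Gamma,b$, and write
\[
\chi_t=\Ind\{s_t=i\},\qquad a=\max\{2,\|A_1\|,\dots,\|A_k\|\},\qquad
\bar C_T=\frac1T\sum_{t<T}C_t .
\]
We may take $\alpha\le4$. The martingale strong law gives
$T^{-1}\sum_{t<T}w_tw_t^\top-\bar C_T\to0$ a.s. Hence, on almost every path,
$\sum_{t<T}\|w_t\|^2=\OO(T)$, and $\bar C_T$ eventually stays in a compact set of
positive definite matrices.

We may also assume that $\E[\|w_t\|^\alpha\mid\F_t]\le c$ for a deterministic
$c$. To see this, keep the filtration and multiply $w_t$ by the indicator of
$\{\max_{\tau\le t}\E[\|w_\tau\|^\alpha\mid\F_\tau]\le N\}$. The new noise is a
martingale difference sequence independent of $s$. It agrees with the old noise
on an event whose probability tends to one as $N\to\infty$. Below, the lower
bound on $\bar C_T$ is used only pathwise, so the arguments apply on that event.

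The idea of the proof of Theorem~\ref{thm:rate} is that, outside $\mathcal U$,
the inverse of $X_T$ is of order at most $1/(T\log T)$. The additional logarithm
cancels the logarithm in the Lai--Wei bound. Inside $\mathcal U$, an ordinary law
of the iterated logarithm applies.

\subsection{Background on martingales}

\begin{lemma}\label{lem:lw}
Let $g_t\in\R^n$ be $\F_t$-measurable and let $\epsilon_t$ be a fixed coordinate
of $w_t$. Put $S_T=\sum_{t<T}g_t\epsilon_t$ and $Z_T=I+\sum_{t<T}g_tg_t^\top$.
\begin{enumerate}
\item[(a)] $S_T^\top Z_T^{-1}S_T=\OO(1+\log\lambda_{\max}(Z_T))$ a.s.
\item[(b)] If the $g_t$ are bounded, then
$\E[S_T^\top Z_T^{-1}S_T]\le c\,\E\log\det Z_T$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is~\cite[Lemma~1]{lw82}, applied after prepending the regressors
$e_1,\dots,e_n$ with zero noise. Part (b) follows from the recursion behind that
lemma. The matrix $Z_{t+1}\succeq Z_t$ is $\F_t$-measurable, so
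\[
\E[S_{t+1}^\top Z_{t+1}^{-1}S_{t+1}\mid\F_t]
\le S_t^\top Z_t^{-1}S_t+c\,g_t^\top Z_{t+1}^{-1}g_t .
\]
Now use
$g_t^\top Z_{t+1}^{-1}g_t=1-\det Z_t/\det Z_{t+1}\le\log(\det Z_{t+1}/\det Z_t)$
and sum over $t$.
\end{proof}

The next lemma is a routine consequence of Stout's law of the iterated
logarithm~\cite{stout}. It is proved in Appendix~\ref{app:lil}.

\begin{lemma}\label{lem:lil}
Let $d_t$ be $\F_{t+1}$-measurable, with $\E[d_t\mid\F_t]=0$ and
$\sup_t\E|d_t|^\beta<\infty$ for some $\beta>2$. Put
$V_T=\sum_{t<T}\E[d_t^2\mid\F_t]$ and $\ell_T=\sqrt{2T\log\log T}$. Then
$\sum_{t<T}d_t=\OO(\ell_T)$ a.s.\ on $\{V_T=\OO(T)\}$. For $\sigma\ge0$, we have
$\limsup_T\ell_T^{-1}\sum_{t<T}d_t=\sigma$ a.s.\ on $\{V_T/T\to\sigma^2\}$.
\end{lemma}

\subsection{Preliminary results}

For $X\succ0$ put $R(X)=X^{-1}-(\Pi X\Pi)^\dagger$. Direct multiplication gives
\begin{equation}\label{eq:R}
\Pi XR(X)=0,\qquad R(X)XR(X)=R(X),\qquad\text{and hence}\qquad R(X)\succeq0 .
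\end{equation}
Define
\[
q_l(v)=\E[\chi_l\|\Phi_{l,0}^\top v\|^2],\qquad
Q_l(C)=\E[\chi_l\Phi_{l,0}C\Phi_{l,0}^\top].
\]
By the Markov property, the solution of~\eqref{eq:lyap} is
$G_m(C)=\sum_{l<m}Q_l(C)$. In particular $G_m(C)\succeq\pi(i)C$ for $m\ge1$. Let
$G_\infty(C)=\sum_{l\ge0}\Pi Q_l(C)\Pi$. This series converges by the definition
of $\mathcal U$, and its sum is linear in $C$.

\begin{lemma}\label{lem:moment}
There is $\rho\in(0,1)$ such that the following hold.
\begin{enumerate}
\item[(a)] $q_l(v)\le c\rho^l\|v\|^2+\frac cm\sum_{r<m}q_r(v)$ for all
$v\in\R^n$, $m\ge1$ and $l\le m/2$.
\item[(b)] $q_l(v)\le c\rho^l\|v\|^2$ for all $v\in\mathcal U$ and $l\ge0$.
\item[(c)] $H(C)=G_\infty(C)^\dagger$, and $\|G_m(C)^{-1}-H(C)\|=\OO(1/m)$
uniformly for $C$ in any compact set of positive definite matrices.
\end{enumerate}
\end{lemma}
\begin{proof}
On $k$-tuples of symmetric matrices, define the linear map
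$(\mathcal LY)_j=A_j^\top(\sum_{j'}P_{jj'}Y_{j'})A_j$. Let $Y$ have $vv^\top$ in
position $i$ and zeros elsewhere. Then $\mathcal L^lY$ has positive semidefinite
components and $q_l(v)=\sum_j\pi(j)\TR(\mathcal L^lY)_j$. So $q_l(v)$ and
$\|\mathcal L^lY\|$ agree up to constant factors, for any fixed norm on tuples.
Split $Y=Y^-+Y^+$ according to the eigenvalues of $\mathcal L$ of modulus $<1$
and $\ge1$. The spectral projections commute with $\mathcal L$, so
\[
\|\mathcal L^lY^-\|\le c\rho^l\|v\|^2,\qquad \|\mathcal L^lY^+\|\le c\,q_l(v).
\]

For polynomials $p$ of bounded degree,
$|p(0)|\le\frac cN\sum_{r<N}|p(r)|$ for all $N\ge1$. This is trivial for bounded
$N$. For large $N$ it follows by rescaling, because the seminorms
$N^{-1}\sum_{r<N}|p(r/N)|$ converge to the $L^1[0,1]$ norm uniformly on the unit
sphere of a finite-dimensional space. In a complex Jordan basis, each coordinate
of $\mathcal L^{l+r}Y^+$, as a function of $r$, has the form $\mu^rp(r)$ with
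$|\mu|\ge1$ and $\deg p\le kn^2$. Hence
\[
\|\mathcal L^lY^+\|\le\frac{c}{m-l}\sum_{r=l}^{m-1}\|\mathcal L^rY^+\| .
\]
This proves (a), and letting $m\to\infty$ proves (b).

By (b), $(\Pi G_m(C)\Pi)^\dagger=G_\infty(C)^\dagger+\OO(\rho^m)$ uniformly on
the compact set. For (c) it remains to bound $m\|R(G_m(C))\|$. Suppose this
quantity tends to infinity along a sequence of values of $m$, with matrices
$C^{(m)}\to C$. Let $v_m$ be a unit top eigenvector of $R(G_m(C^{(m)}))$, and
pass to a subsequence with $v_m\to v$. By~\eqref{eq:R},
\[
\Pi G_m(C^{(m)})v_m=0,\qquad
v_m^\top G_m(C^{(m)})v_m=\|R(G_m(C^{(m)}))\|^{-1}=o(m).
\]
Thus $\sum_{r<m}q_r(v_m)=o(m)$. Applying (a) to $v_m$ and taking the limit gives
$q_l(v)\le c\rho^l$, so $v\in\mathcal U$. Moreover $q_l(v_m)\le c(1+l)$ for all
$l<m$: use (a) when $l\le m/2$, and the bound on the sum otherwise. By
Cauchy--Schwarz, $|v^\top Q_l(C^{(m)})v_m|\le c\rho^{l/2}\sqrt{1+l}$ for $l<m$.
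Dominated convergence now yields
\[
0=v^\top G_m(C^{(m)})v_m\longrightarrow v^\top G_\infty(C)v>0,
\]
a contradiction.
\end{proof}

We next transfer part (c) to the empirical covariance. A trajectory of length $T$
samples every switching pattern whose length is a small multiple of $\log T$.

\begin{proposition}\label{prop:cov}
Under Assumption~\ref{ass:mds}, the following hold a.s.\ for every system.
\begin{enumerate}
\item[\textbf{(P1)}] $T^{-1}\Pi X_T\Pi=G_\infty(\bar C_T)+\OO(1/\log T)$.
\item[\textbf{(P2)}] Fix $K\in\mathbb N$. For all sufficiently large $T$ such
that $\max_{t<T}\|x_t\|\le T^K$, the matrix $X_T$ is invertible and
$TX_T^{-1}\preceq H(\bar C_T)+\OO(1/\log T)\,I$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\kappa=1-2/\alpha\in(0,\frac12]$ and
$m=\lfloor\kappa\log T/(10\log a)\rfloor$, so that $a^m\le T^{\kappa/10}$. In this
proof, set $w_\tau=0$ and $C_\tau=0$ for $\tau<0$. Write $x_t=\xi_t+\eta_t$,
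where
\[
\xi_t=\sum_{l<m}\Phi_{t,t-l}w_{t-l-1},\qquad
\eta_t=\Phi_{t,t'}x_{t'},\qquad t'=\max\{t-m,0\}.
\]

\emph{Step 1: recent noise.} Let $\Xi=\sum_{t<T}\chi_t\xi_t\xi_t^\top$ and expand
it over pairs of lags $(l,l')$. For $l\ne l'$, the sum over $t$ is a martingale
sum, with $L^2$ norm at most $ca^{2m}\sqrt T$. For $l=l'$ we make three
replacements.
\begin{itemize}
\item Replace $w_{t-l-1}w_{t-l-1}^\top$ by $C_{t-l-1}$. By Burkholder's
inequality, the error has $L^{\alpha/2}$ norm at most $ca^{2m}T^{2/\alpha}$.
\item Replace $\chi_t\Phi_{t,t-l}C_{t-l-1}\Phi_{t,t-l}^\top$ by
$Q_l(C_{t-l-1})$. Given the noise, the differences are centered and bounded by
$ca^{2m}$, and the $t$-th one depends only on $s_{t-m},\dots,s_t$. The chain
mixes geometrically, so the error has $L^2$ norm at most $ca^{2m}\sqrt{mT}$.
\item Replace $\sum_{t<T}C_{t-l-1}$ by $T\bar C_T$ inside the linear map $Q_l$.
The error is at most $cma^{2m}$.
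\end{itemize}
Summing over the lags gives
\begin{equation}\label{eq:s1}
\E\|\Xi-TG_m(\bar C_T)\|\le cm^2a^{2m}T^{1-\kappa}\le cT^{1-\kappa/2}.
\end{equation}

\emph{Step 2: cross terms.} Put
\[
\tilde\eta_t=\eta_t\Ind\{\|\eta_t\|\le T^{K+1}\},\qquad
Z=I+\sum_{t<T}\chi_t\tilde\eta_t\tilde\eta_t^\top,\qquad
B_T=\Big\|Z^{-1/2}\sum_{t<T}\chi_t\tilde\eta_t\xi_t^\top\Big\| .
\]
Column $p$ of the last sum equals
$a^m\sum_{l<m}\sum_{q=1}^n\sum_{l<t<T}g_t^{lpq}\,w_{t-l-1}(q)$, where
$g_t^{lpq}=\chi_ta^{-m}\Phi_{t,t-l}(p,q)\,\tilde\eta_t$. This vector is
$\F_{t-l-1}$-measurable, and $I+\sum_tg_t^{lpq}(g_t^{lpq})^\top\preceq Z$.
Lemma~\ref{lem:lw}(b) therefore gives
\begin{equation}\label{eq:s2}
\E B_T^2\le cm^2a^{2m}\log T .
\end{equation}
If $\max_{t<T}\|x_t\|\le T^K$, then $\tilde\eta_t=\eta_t$ for $t<T$. In that
case, for every $v$,
\begin{equation}\label{eq:lower}
v^\top X_Tv\ge v^\top\Xi v+v^\top Zv-\|v\|^2-2B_T\|v\|\sqrt{v^\top Zv}
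\ge v^\top\Xi v-(1+B_T^2)\|v\|^2 .
\end{equation}

\emph{Step 3: old noise in $\mathcal U$.} We have
$\eta_t=\Phi_{t,0}x_0+\sum_{l\ge m}\Phi_{t,t-l}w_{t-l-1}$. Orthogonality of
martingale differences and Lemma~\ref{lem:moment}(b) give
\begin{equation}\label{eq:s3}
\E\sum_{t<T}\chi_t\|\Pi\eta_t\|^2\le c(1+T\rho^m).
\end{equation}

\emph{Step 4: almost sure bounds.} For some $\varepsilon>0$, the right sides of
\eqref{eq:s1}, \eqref{eq:s2} and \eqref{eq:s3} are at most
$cT^{1-3\varepsilon}$. Let $T_r=\lceil e^{\sqrt r}\rceil$, so that
$\sum_rT_r^{-\varepsilon}<\infty$. By Markov's inequality and Borel--Cantelli,
the three random quantities are a.s.\ $\OO(T^{1-2\varepsilon})$ along $T=T_r$.
Along this sequence $\Pi\Xi\Pi=\OO(T)$, and Cauchy--Schwarz gives
\[
T^{-1}\Pi X_T\Pi=G_\infty(\bar C_T)+\OO(\rho^m+T^{-\varepsilon}).
\]
Under the growth condition, \eqref{eq:lower} and
$G_m(\bar C_T)\succeq\pi(i)\bar C_T$ give
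\[
X_T\succeq(1-\OO(T^{-2\varepsilon}))\,TG_m(\bar C_T).
\]
With Lemma~\ref{lem:moment}(c), this proves (P1) and (P2) along $\{T_r\}$, for
every $K$.

Finally, let $T_r\le T<T_{r+1}$. Then
$X_{T_r}\preceq X_T\preceq X_{T_{r+1}}$ and $T_{r+1}/T_r=1+\OO(1/\log T)$. Since
$C_t$ is bounded, $\bar C_T$ varies by $\OO(1/\log T)$ over this range. The maps
$G_\infty$ and $H$ are Lipschitz on compact sets of positive definite matrices.
Also $T^K\le T_r^{K+1}$ for large $r$. Both claims therefore extend to all $T$.
\end{proof}

For an irreducible system, compactness of the unit sphere gives $L\in\mathbb N$
and $c_0,p_0>0$ such that, for all $j\in\mathcal S$ and $v,x\in\R^n$,
\begin{equation}\label{eq:irr}
\PR\Big(\max_{0\le l<L}\chi_l|v^\top\Phi_{l,0}x|\ge c_0\|v\|\|x\|
\;\Big|\;s_{-1}=j\Big)\ge p_0 .
\end{equation}
We use this to show that a large state excites every direction. The proof counts
increases of a determinant, as in Lemma~\ref{lem:lw}.

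\begin{lemma}\label{lem:dich}
Let Assumption~\ref{ass:mds} hold and let the system be irreducible. There is $K$
such that a.s., for all large $T$, either $\max_{t<T}\|x_t\|\le T^{2K}$ or
$\lambda_{\min}(X_T)\ge T^2$.
\end{lemma}
\begin{proof}
Condition on the noise. Take $K\ge3$ and $T$ large, so that
$\max_{t<T}\|w_t\|\le T$ and $\|x_0\|<T^K$. Let $\tau_1$ be the first time $t$
with $\|x_t\|\ge T^K$, and let $\tau_{r+1}$ be the first such time
$t\ge\tau_r+L$. These are stopping times for
$\mathcal H_t=\sigma(s_0,\dots,s_{t-1})$. Let $v_r$ be a measurably chosen unit
eigenvector for the smallest eigenvalue of $X_{\tau_r}$. Call trial $r$ a success
if $\tau_r=\infty$ or
\[
\max_{l<L}\chi_{\tau_r+l}\,|v_r^\top\Phi_{\tau_r+l,\tau_r}x_{\tau_r}|
\ge c_0\|x_{\tau_r}\| .
\]
The outcome is $\mathcal H_{\tau_{r+1}}$-measurable. By~\eqref{eq:irr}, success
has probability at least $p_0$ given $\mathcal H_{\tau_r}$. Let
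$N=\lfloor K\log T/(2L\log a)\rfloor$. Splitting the first $N$ trials into $5n$
groups shows that
\begin{equation}\label{eq:trials}
\PR(\text{fewer than $5n$ of the first $N$ trials succeed})
\le5n(1-p_0)^{\lfloor N/(5n)\rfloor}\le cT^{-2},
\end{equation}
once $K$ is large enough in terms of $n,L,a,p_0$.

Suppose both alternatives fail. Then $\tau^*=\min\{t:\|x_t\|>T^{2K}\}<T$. Since
$\|x_{t+1}\|+T\le a(\|x_t\|+T)$, the bound $\|x_t\|\ge T^K$ holds during the last
$\lfloor(K\log T-\log2)/\log a\rfloor$ steps before $\tau^*$. These steps all
come after time $0$, because $\|x_0\|<T^K$. Hence $\tau_N+L\le\tau^*$ for large
$T$.

A successful trial $r\le N$ gives a time $t\in[\tau_r,\tau_r+L)$ with $s_t=i$ and
$|v_r^\top x_t|\ge c_0T^K-La^LT$. Since
$v_r^\top X_{\tau_r}v_r\le\lambda_{\min}(X_T)<T^2$, for large $T$ we get
\[
\frac{\det(I+X_{\tau_r+L})}{\det(I+X_{\tau_r})}
\ge x_t^\top(I+X_{\tau_r})^{-1}x_t\ge\frac{(v_r^\top x_t)^2}{1+T^2}\ge T^K .
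\]
But $\det(I+X_{\tau^*})\le(1+T^{4K+1})^n<T^{5Kn}$. So fewer than $5n$ of the
first $N$ trials succeed. By~\eqref{eq:trials} and Borel--Cantelli, this happens
for only finitely many $T$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}
In both cases of the theorem there is, on almost every relevant path, a $K$ such
that each large $T$ satisfies $\max_{t<T}\|x_t\|\le T^K$ or
$\lambda_{\min}(X_T)\ge T^2$. By (P2), $X_T\succeq I$ for all large $T$. Write
\[
\hat A_T-A_i=M_T(\Pi X_T\Pi)^\dagger+M_TR(X_T).
\]
By~\eqref{eq:R}, $\|M_TR(X_T)\|^2\le\|M_TX_T^{-1/2}\|^2\,\|R(X_T)\|$. By (P1),
\begin{equation}\label{eq:inv}
T(\Pi X_T\Pi)^\dagger=H(\bar C_T)+\OO(1/\log T).
\end{equation}

If $\max_{t<T}\|x_t\|\le T^K$, then (P2), \eqref{eq:inv} and $R(X_T)\succeq0$
give $\|R(X_T)\|=\OO(1/(T\log T))$. In addition, Lemma~\ref{lem:lw}(a) and
$X_T^{-1}\preceq2(I+X_T)^{-1}$ give $\|M_TX_T^{-1/2}\|^2=\OO(\log T)$. If instead
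$\lambda_{\min}(X_T)\ge T^2$, then $\|R(X_T)\|\le T^{-2}$, and Bessel's
inequality gives $\|M_TX_T^{-1/2}\|^2\le\sum_{t<T}\|w_t\|^2=\OO(T)$. In either
case $TR(X_T)\to0$ and
\begin{equation}\label{eq:exp}
\hat A_T-A_i=M_T\Pi\,(\Pi X_T\Pi)^\dagger+\OO(T^{-1/2}).
\end{equation}
Multiplying on the right by $I-\Pi$ proves the second claim in (a).

Fix $u\in\R^n$ and $h\in\mathcal U$, and let
$d_t=\chi_t(u^\top w_t)(h^\top x_t)$. Choose $\beta\in(2,\alpha]$ with
$a^{\beta-2}\rho<1$. Lemma~\ref{lem:moment}(b) gives
$\E[\chi_l\|\Phi_{l,0}^\top h\|^\beta]\le c(a^{\beta-2}\rho)^l$. Minkowski's
inequality, applied to $x_t=\Phi_{t,0}x_0+\sum_{\tau<t}\Phi_{t,\tau+1}w_\tau$,
then gives $\sup_t\E|d_t|^\beta<\infty$. By (P1),
\[
V_T=\sum_{t<T}\chi_t(u^\top C_tu)(h^\top x_t)^2=\OO(T).
\]
Lemma~\ref{lem:lil} yields $M_T\Pi=\OO(\ell_T)$. Together with \eqref{eq:inv} and
\eqref{eq:exp}, this completes (a).

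Now let $C_t\to C$ and $H=H(C)$. Then \eqref{eq:inv} and $TR(X_T)\to0$ give
$TX_T^{-1}\to H$, and \eqref{eq:exp} becomes $T(\hat A_T-A_i)=M_TH+o(\ell_T)$.
Take $h=Hv\in\mathcal U$. By (P1),
\[
V_T/T\to(u^\top Cu)\,v^\top HG_\infty(C)Hv=(u^\top Cu)(v^\top Hv).
\]
Lemma~\ref{lem:lil} gives~\eqref{eq:lil} for all rational $u,v$. The normalized
error is bounded, so \eqref{eq:lil} extends to all $u,v$. For the same reason,
the $\limsup$ commutes with a supremum over a compact set of pairs $(u,v)$.
Taking signed coordinate vectors gives~\eqref{eq:lilnorm}, and taking all unit
vectors gives the spectral norm version. \qed

\subsection{Proof of Corollary~\ref{cor:rate}}
In case (i), $\|x_t\|=\OO(\sqrt t)$. Cases (ii) and (iii) follow from
Propositions~\ref{prop:poly} and~\ref{prop:generic} below.

For the last claim, let the system be irreducible and suppose that $\mathcal U$
contains a unit vector $v$. Apply~\eqref{eq:irr} at time $r\ge1$ to each column
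of $\Phi_{r,0}$. By the Markov property and Lemma~\ref{lem:moment}(b),
\[
p_0c_0^2\,\E\|\Phi_{r,0}\|^2\le\sum_{l<L}q_{r+l}(v)\le c\rho^r ,
\]
so the system is MSS. If it is not MSS, we therefore have $\Pi=0$, and
Theorem~\ref{thm:rate}(a) gives the claim. \qed

\subsection{Proof of Theorem~\ref{thm:limit}}
Extend the noise to a two-sided i.i.d.\ sequence. The joint process
$\{(s_t,w_t)\}$ is stationary and ergodic. Substituting the definition of $z$
gives, for $t\ge0$,
\[
x_t=z_t+y_t,\qquad z_t=\Phi_{t,0}z\in\mathcal E_t,\qquad
y_t=\Lambda_{t,-1}x_0+\sum_{\tau\ge0}\Lambda_{t,\tau}w_\tau .
\]
Since $\|w_\tau\|=\OO(\sqrt\tau)$, the bounds~\eqref{eq:met} show that all these
series converge absolutely and that, a.s.,
\begin{equation}\label{eq:subexp}
\|\Lambda_{t,-1}x_0\|+\sum_{\tau\ge0}\|\Lambda_{t,\tau}w_\tau\|\le e^{o(t)} .
\end{equation}

Call vectors $v_T$, indexed by an infinite set of horizons, \emph{admissible} if
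they converge and $v_T^\top X_Tv_T=\OO(T)$. The exceptional null sets in the next
two lemmas do not depend on the admissible sequence. The sequence may therefore
depend on the whole sample path. The first lemma says that an admissible sequence
does not see the explosive part, except near the end of the horizon.

\begin{lemma}\label{lem:expl}
Almost surely, every admissible sequence $v_T\to v$ satisfies
$v\perp\mathcal A_{i,s_0}z$ and, for each $\varepsilon\in(0,1)$,
$\max_{t\le(1-\varepsilon)T}\chi_t|v_T^\top z_t|\to0$.
\end{lemma}
\begin{proof}
Let $\mathcal M_t=\mathcal A_{i,s_t}J_t$. The map $B\mapsto BA_{s_t}$ sends
$\mathcal M_{t+1}$ into $\mathcal M_t$. It is injective there, because
$BA_{s_t}\Psi_{t,t+1}=BJ_{t+1}=B$. Thus $\dim\mathcal M_t$ is nonincreasing in
$t$. Being stationary, it is constant in $t$. So the map is a bijection, and
\begin{equation}\label{eq:M}
\mathcal M_t\Phi_{t,\tau}=\mathcal M_\tau,\qquad
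\mathcal M_\tau\Psi_{\tau,t}=\mathcal M_t,\qquad\tau\le t .
\end{equation}

We claim that the products realized along the trajectory span $\mathcal M_0$. Let
$\mathcal W_t=\SPAN\{\chi_l\Phi_{l,0}:0\le l\le t\}$. Choose $L_0$ so that paths
of length at most $L_0$ suffice to span each $\mathcal A_{i,j}$. If
$\mathcal A_{i,s_t}\Phi_{t,0}\not\subseteq\mathcal W_t$, then given
$s_0,\dots,s_t$, the event $\dim\mathcal W_{t+L_0}>\dim\mathcal W_t$ has
probability at least some fixed $p_1>0$. Since
$\sum_t(\dim\mathcal W_{t+L_0}-\dim\mathcal W_t)\le L_0n^2$, the expected number
of such $t$ is at most $L_0n^2/p_1$. Hence a.s.\
$\mathcal A_{i,s_t}\Phi_{t,0}\subseteq\mathcal W_t$ for some $t$. Multiplying by
$J_0$ and using~\eqref{eq:M} gives $\mathcal M_0\subseteq\mathcal W_tJ_0$, as
claimed.

Call a time $t$ \emph{good} if every $B\in\mathcal M_t$ can be written as
\[
B=\sum_{l<L_1}\theta_l\,\chi_{t+l}\Phi_{t+l,t}J_t
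\qquad\text{with}\qquad\sum_l|\theta_l|\le L_1\|B\| .
\]
By the claim, this event has positive probability if the constant $L_1$ is large
enough. By the ergodic theorem, good times have a positive asymptotic density. So
for all large $T$ there is a good time $t_*\in[(1-\varepsilon/2)T,\,T-L_1]$.

Admissibility and~\eqref{eq:subexp} give
$\max_{t<T}\chi_t|v_T^\top z_t|\le e^{o(T)}$. Let $t\le(1-\varepsilon)T$ and
$B\in\mathcal A_{i,s_t}$. Then $Bz_t=B\Psi_{t,t_*}z_{t_*}$, and
$B\Psi_{t,t_*}\in\mathcal M_{t_*}$ by~\eqref{eq:M}. Since $t_*$ is good,
\eqref{eq:met} gives, uniformly in $t$ and $B$,
\[
|v_T^\top Bz_t|\le L_1\|B\|\,\|\Psi_{t,t_*}\|\,e^{o(T)}
\le\|B\|e^{-\lambda\varepsilon T/2+o(T)} .
\]
Taking $t=0$ proves the first assertion. Taking $B=I$ at the times with $s_t=i$
proves the second.
\end{proof}

\begin{lemma}\label{lem:weak}
Almost surely, every admissible sequence $v_T\to v$ satisfies $v\in\mathcal D$
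and
\[
T^{-1}M_Tv_T\to b(v),\qquad
T^{-1}u^\top X_Tv_T\to\Gamma(u,v)\quad\text{for all }u\in\mathcal D .
\]
Moreover, each constant sequence $v_T=u\in\mathcal D$ is admissible.
\end{lemma}
\begin{proof}
For scalar sequences write $\langle f,g\rangle_T=T^{-1}\sum_{t<T}\chi_tf_tg_t$,
and let $\|\cdot\|_T$ be the associated seminorm. For $N\in\mathbb N$ and
$j\in\mathbb Z$, define the stationary sequences
\[
\iota^N_{t,j}=\Ind\Big\{\sum_{\tau\ge t+j}\|\Lambda_{t,\tau}\|\le N\Big\},\qquad
y^N_t=\sum_{|j|\le N}\iota^N_{t,j}\Lambda_{t,t+j}w_{t+j},\qquad
w_t^N=\iota^N_{t,0}w_t .
\]
By~\eqref{eq:met}, $\iota^N_{t,j}\uparrow1$ a.s.\ as $N\to\infty$.

\emph{Step 1: correlation with one noise variable.} Fix $N$, $j$ and $p$. Let
$\phi_t$ be either $\iota^N_{t,j}e_p$ or
$\iota^N_{t,j}\Lambda_{t,t+j}^\top e_p$, and let $g_t=\phi_t^\top w_{t+j}$. There
are countably many such choices, and each $\phi_t$ is a bounded function of $s$.
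We claim that
\begin{equation}\label{eq:corr}
\langle v_T^\top x,g\rangle_T\to v^\top\E[\chi_0\Lambda_{0,j}C\phi_0].
\end{equation}
The finitely many times $t<|j|$ are negligible, and we omit them. For the other
times write $y_t=y_t^-+y_t^+$, where
$y_t^+=\sum_{\tau\ge t+j}\Lambda_{t,\tau}w_\tau$. Then $y^-_t$ is
$\F_{t+j}$-measurable, while $\|\phi_t\|y_t^+$ is stationary and square
integrable. Fix $\varepsilon\in(0,1)$ and let
$T'=\lfloor(1-\varepsilon)T\rfloor$. We split $\langle v_T^\top x,g\rangle_T$
into four parts.
\begin{itemize}
\item The times $T'\le t<T$ contribute at most $\OO(\sqrt\varepsilon)$ in the
limit. This follows from Cauchy--Schwarz, admissibility, and the ergodic theorem
for $g_t^2$.
\item The terms $z_t$, $t<T'$, contribute $o(1)$ by Lemma~\ref{lem:expl}.
\item By the ergodic theorem, the terms $y_t^+$, $t<T'$, contribute
$(1-\varepsilon)v^\top\E[\chi_0\Lambda_{0,j}C\phi_0]+o(1)$.
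\item The terms $y_t^-$, $t<T'$, contribute $o(1)$. To see this, apply
Lemma~\ref{lem:lw}(a), for each coordinate $q$, with regressors
$\chi_t\phi_t(q)y_t^-$ and noise $w_{t+j}(q)$. By~\eqref{eq:subexp}, the
resulting sums $S$ and $Z$ over $t<T'$ satisfy $S^\top Z^{-1}S=o(T)$. Since
$y_t^-=x_t-z_t-y_t^+$, admissibility, Lemma~\ref{lem:expl} and the ergodic
theorem give $v_T^\top Zv_T=\OO(T)$. By Cauchy--Schwarz, $v_T^\top S=o(T)$.
\end{itemize}
Letting $\varepsilon\to0$ proves~\eqref{eq:corr}.

\emph{Step 2: the limit lies in $\mathcal D$.} For $u,u'\in\R^n$ let
\[
\Gamma^N(u,u')=\sum_{|j|\le N}
\E[\chi_0\iota^N_{0,j}\,u^\top\Lambda_{0,j}C\Lambda_{0,j}^\top u'] .
\]
By~\eqref{eq:corr} and the ergodic theorem, for all $u\in\R^n$,
\begin{equation}\label{eq:GN}
\langle v_T^\top x,u^\top y^N\rangle_T\to\Gamma^N(u,v),\qquad
\|u^\top y^N\|_T^2\to\Gamma^N(u,u).
\end{equation}
Take $u=v$. Cauchy--Schwarz gives
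$\Gamma^N(v,v)\le\limsup_T\|v_T^\top x\|_T^2<\infty$ for every $N$. By monotone
convergence $v\in\mathcal N$, and Lemma~\ref{lem:expl} then gives
$v\in\mathcal D$.

\emph{Step 3: removing the truncation.} By~\eqref{eq:corr},
$\langle v_T^\top x,e_p^\top w^N\rangle_T\to
e_p^\top C\,\E[\chi_0\iota^N_{0,0}\Lambda_{0,0}^\top v]$. As $N\to\infty$, the
right side tends to $e_p^\top b(v)$, and $\lim_T\|e_p^\top(w-w^N)\|_T$ tends to
zero. Hence $T^{-1}M_Tv_T\to b(v)$.

Next we show that, a.s., for all $u\in\mathcal N$,
\begin{equation}\label{eq:approx}
\lim_{N\to\infty}\limsup_{T\to\infty}\|u^\top(y-y^N)\|_T=0 .
\end{equation}
It suffices to treat $u$ in a fixed basis of $\mathcal N$. The series
$f_t=\chi_t\sum_{\tau\in\mathbb Z}u^\top\Lambda_{t,\tau}w_\tau$ has independent
centered terms given $s$, and it converges a.s.\ and in $L^2$. By the ergodic
theorem, $\lim_T\|f-u^\top y^N\|_T^2=\E(f_0-\chi_0u^\top y_0^N)^2$, which tends
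to zero as $N\to\infty$. Furthermore,
\[
f_t-\chi_tu^\top y_t
=\chi_t\sum_{\tau<0}u^\top\Lambda_{t,\tau}w_\tau-\chi_tu^\top\Lambda_{t,-1}x_0 .
\]
The last term is a.s.\ square summable in $t$, by stationarity and
$u\in\mathcal N$. For $t\ge m$, the first term is bounded in absolute value by
the stationary sequence
\[
\sup_{m'\ge m}\Big|\chi_t\sum_{\tau=-\infty}^{t-m'-1}
u^\top\Lambda_{t,\tau}w_\tau\Big| .
\]
By Doob's inequality, its second moment is at most
$c\sum_{\tau<-m}\E[\chi_0\|\Lambda_{0,\tau}^\top u\|^2]$, which tends to zero as
$m\to\infty$. The ergodic theorem gives $\|f-u^\top y\|_T\to0$,
and~\eqref{eq:approx} follows.

If $u\in\mathcal D$ and $s_t=i$, then $u^\top z_t=0$, because
$z_t\in\mathcal A_{i,s_0}z$. So $\chi_tu^\top x_t=\chi_tu^\top y_t$ for all $t$.
Now \eqref{eq:GN} and \eqref{eq:approx} give
$T^{-1}u^\top X_Tv_T\to\Gamma(u,v)$ and $T^{-1}u^\top X_Tu\to\Gamma(u,u)$.
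\end{proof}

We can now prove the theorem. Lemma~\ref{lem:weak}, applied to constant
sequences, shows that $\mathcal D=\{v:v^\top X_Tv=\OO(T)\}$.

Suppose that $\liminf_T\lambda_{\min}(X_T)/T=0$. Then there are unit vectors
$v_T\to v$ with $v_T^\top X_Tv_T=o(T)$ along a subsequence. By
Lemma~\ref{lem:weak} and Cauchy--Schwarz, $v\in\mathcal D$ and
$\Gamma(v,v)=\lim T^{-1}v^\top X_Tv_T=0$. This is impossible, since $\Gamma$ is
an inner product.

Let $\delta_T=X_T^{-1}M_T^\top e_p$ be the $p$-th row of the error, written as a
column. Bessel's inequality gives
$\delta_T^\top X_T\delta_T\le\sum_{t<T}\|w_t\|^2=\OO(T)$. Hence $\{\delta_T\}$ is
bounded, and every convergent subsequence is admissible. Its limit $\delta$ lies
in $\mathcal D$ and satisfies, for all $u\in\mathcal D$,
\[
\Gamma(u,\delta)=\lim T^{-1}u^\top X_T\delta_T
=\lim T^{-1}e_p^\top M_Tu=e_p^\top b(u).
\]
These equations have the unique solution $\delta=\sum_re_p^\top b(u_r)\,u_r$.
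Therefore the whole sequence converges, and~\eqref{eq:limit} holds. The $u_r$ are
linearly independent, so the bias is zero exactly when $b$ vanishes on
$\mathcal D$. \qed

\subsection{Proof of Corollary~\ref{cor:cons}}
If $\gamma\le0$, then $\Lambda_{0,0}=0$ and so $b=0$.

For the second claim, \eqref{eq:M} shows that the subspace
$\mathcal V=\SPAN(\mathcal A_{i,s_t}\mathcal E_t)=\SPAN(\mathcal M_t\R^n)$ does
not depend on $t$. By ergodicity it is deterministic. On $\{s_0=i\}$ it contains
$\mathcal E_0$, the range of $\Lambda_{0,0}$. Hence $b$ vanishes on
$\mathcal N\cap\mathcal V^\perp$.

For $\zeta\in\mathcal E_0$, the equality $\mathcal A_{i,s_0}\zeta=\mathcal V$ is
a maximal rank condition on a matrix that is linear in $\zeta$. By regularity it
holds for some $\zeta$, and hence for Lebesgue almost every
$\zeta\in\mathcal E_0$. Given $s$, the vector $z$ is the sum of $\Psi_{0,1}w_0$
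and an independent vector, and $\Psi_{0,1}$ maps onto $\mathcal E_0$. So $z$ has
a conditional density on $\mathcal E_0$. Therefore
$\mathcal D=\mathcal N\cap\mathcal V^\perp$ a.s., and Theorem~\ref{thm:limit}
applies. \qed

\section{Discussion on stability and irreducibility}\label{sec:disc}

\subsection{Stability in the average sense and mean square stability}

\begin{proposition}\label{prop:avg}
Under Assumption~\ref{ass:mds}, the following are equivalent: the system is
stable in the average sense; it is MSS; $\mathcal U_i=\R^n$ for all $i$.
\end{proposition}
\begin{proof}
The last two conditions are equivalent by Lemma~\ref{lem:moment}(b). If they
hold, (P1) gives $X_{i,T}=\OO(T)$ for all $i$, which is stability in the average
sense. Conversely, if $X_{i,T}=\OO(T)$ for all $i$, then (P2) applies with $K=1$
and forces $H_i(\bar C_T)$ to be nonsingular for large $T$. Its range is
$\mathcal U_i$.
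\end{proof}

\begin{remark}
That MSS implies stability in the average sense is stated in~\cite{sacm}. It is
also asserted there (Proposition~5 of the arXiv version) that
$\prod_j\|A_j\|^{\pi(j)}<1$ implies stability in the average sense. This second
implication fails. For example, take $n=1$, $A_1=2$, $A_2=0$, equally likely
i.i.d.\ modes, and i.i.d.\ standard Gaussian noise. The stationary second moment
is $\sum_l2^l=\infty$, so $T^{-1}\sum_{t<T}x_t^2\to\infty$. The product condition
does imply $\gamma<0$. Corollary~\ref{cor:rate}(ii) therefore establishes
consistency for such systems, with a better rate.
\end{remark}

\subsection{Systems covered by Theorem~\ref{thm:rate}}
The next two facts are proved in Appendices~\ref{app:poly}
and~\ref{app:generic}. The first is a standard small-moment estimate.

\begin{proposition}\label{prop:poly}
Under Assumption~\ref{ass:mds}, $\gamma<0$ implies $\PR(\Omega_{\rm poly})=1$.
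\end{proposition}

\begin{proposition}\label{prop:generic}
Let $k\ge2$ and fix $P$. The system is irreducible for all $(A_1,\dots,A_k)$
outside the zero set of a nonzero polynomial.
\end{proposition}

\section{Illustrative examples}\label{sec:ex}
In all three examples the noise is i.i.d.\ standard Gaussian.

\begin{example}
Let $n=1$ and let the modes be i.i.d. Such a system is always irreducible. With
$\nu=\sum_j\pi(j)A_j^2$, we have $G_{i,m}=\pi(i)\sum_{l<m}\nu^l$. Hence, for all
real $A_1,\dots,A_k$,
\[
\limsup_{T\to\infty}\sqrt{\frac{T}{2\log\log T}}\,|\hat A_{i,T}-A_i|
=\sqrt{\frac{\max\{1-\nu,0\}}{\pi(i)}}\quad\text{a.s.}
\]
\end{example}

\begin{example}
The system simulated in~\cite{sacm} has
\[
A_1=\begin{bmatrix}1.5&0\\0&0.2\end{bmatrix},\qquad
A_2=\begin{bmatrix}0.01&0.1\\0.1&0.1\end{bmatrix},\qquad
P=\begin{bmatrix}0.5&0.5\\0.75&0.25\end{bmatrix}.
\]
Since $P_{11}\cdot1.5^2>1$, it is not MSS, and so it is not stable in the average
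sense. The only invariant lines of $A_1$ are the coordinate axes, and $A_2$
preserves neither. The system is therefore irreducible, and
Corollary~\ref{cor:rate} gives the almost sure error bound $\OO(1/\sqrt T)$.
\end{example}

\begin{example}
Let $n\ge2$ and $A_j=a_jI$ with $a_j\ne0$, and let the modes be i.i.d. Then
$\gamma=\sum_j\pi(j)\log|a_j|$. Put $\mu=\sum_j\pi(j)a_j^{-2}$. We claim that
switched least squares is strongly consistent if and only if $\mu\ge1$.

If $\gamma\le0$, then $\mu\ge1$ by Jensen's inequality, and
Corollary~\ref{cor:cons} gives consistency. If $\gamma>0$, then $J_t=I$. Thus
$\Lambda_{0,\tau}=0$ for $\tau<0$ and
$\Lambda_{0,\tau}=-(a_{s_0}\cdots a_{s_\tau})^{-1}I$ for $\tau\ge0$. When
$\mu\ge1$ this gives $\mathcal N_i=\{0\}$, and the estimator is again consistent.
When $\mu<1$ we get
\[
\mathcal D_i=z^\perp,\qquad
\Gamma_i(u,v)=\frac{\pi(i)\,u^\top v}{a_i^2(1-\mu)},\qquad
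b_i(v)=-\frac{\pi(i)}{a_i}v .
\]
Since $z\neq0$ a.s., Theorem~\ref{thm:limit} yields
\[
\hat A_{i,T}\to a_iI-(1-\mu)a_i\Big(I-\frac{zz^\top}{\|z\|^2}\Big)
\quad\text{a.s.}
\]
For $k=1$ this is the inconsistency found in~\cite{nielsen08,pm}. With two
equally likely modes, the choices $(a_1,a_2)=(1,4)$ and $(a_1,a_2)=(\frac12,8)$
both have $\gamma=\log2$. The estimator is inconsistent for the first and
consistent for the second.
\end{example}

\section{Conclusion and Future Directions}\label{sec:concl}
We determined the exact iterated logarithm behavior of switched least squares for
all irreducible MJS and all MJS of polynomial growth. For i.i.d.\ noise we also
found the almost sure limit of the estimator for every MJS, and with it an exact
criterion for strong consistency.

Several questions remain. For reducible systems that grow faster than any
polynomial, we identify the limit but give no rate. Theorem~\ref{thm:limit} is
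proved only for i.i.d.\ noise. Outside $\mathcal U_i$, the bound $\OO(1/\sqrt T)$
is only an upper bound, and we do not determine the exact order there.
Finite-sample versions and systems under feedback are natural next steps.

\appendices

\section{Proof of Lemma~\ref{lem:lil}}\label{app:lil}
We use the following theorem of Stout~\cite{stout}. Let a martingale $S_T$ have
predictable variance $W_T\to\infty$ a.s. Suppose that
$|S_T-S_{T-1}|\le K_T\sqrt{W_T/\log\log W_T}$ for a predictable sequence
$K_T\to0$. Then $\limsup_TS_T/\sqrt{2W_T\log\log W_T}=1$ a.s.

Choose $h\in(1/\beta,1/2)$, and let $d_t'$ be $d_t\Ind\{|d_t|\le t^h\}$ minus its
conditional mean given $\F_t$. For $t\ge1$ we have
$\E|d_t-d_t'|\le ct^{-h(\beta-1)}$, and $h(\beta-1)>1/2$. So
$\sum_tt^{-1/2}|d_t-d_t'|<\infty$ a.s., and Kronecker's lemma gives
$\sum_{t<T}(d_t-d_t')=o(\sqrt T)$. Similarly,
\[
0\le\E[d_t^2-(d_t')^2\mid\F_t]\le2\,\E[d_t^2\Ind\{|d_t|>t^h\}\mid\F_t],
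\]
and the right side has mean at most $ct^{-h(\beta-2)}$. By Kronecker's lemma
again, the predictable variance of $\sum_{t<T}d_t'$ is $V_T+o(T)$ a.s.

Let $\{r_t\}$ be i.i.d.\ uniform signs independent of everything else, and let
$\varepsilon>0$. In the enlarged filtration, the martingale
$\sum_{t<T}(d_t'+\varepsilon r_t)$ has increments bounded by $2t^h+\varepsilon$.
Its predictable variance satisfies $W_T\ge\varepsilon^2T$ and
$W_T=V_T+\varepsilon^2T+o(T)$. Stout's theorem applies to this martingale and to
its negative. Since $\limsup_T\ell_T^{-1}|\sum_{t<T}r_t|=1$, the first claim
follows. On $\{V_T/T\to\sigma^2\}$, we find that
$\limsup_T\ell_T^{-1}\sum_{t<T}d_t$ is within $\varepsilon$ of
$\sqrt{\sigma^2+\varepsilon^2}$. Let $\varepsilon\to0$ along a sequence. \qed

\section{Proof of Proposition~\ref{prop:poly}}\label{app:poly}
The variables $t^{-1}\log\|\Phi_{t,0}\|$ are bounded above by $\log a$ and
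converge a.s.\ to $\gamma<0$. By the reverse Fatou lemma, there is $L$ with
$\E[\log\|\Phi_{L,0}\|\mid s_{-1}=j]<0$ for all $j$. Since
$(y^p-1)/p\downarrow\log y$ as $p\downarrow0$, there is $p\in(0,1]$ with
$\max_j\E[\|\Phi_{L,0}\|^p\mid s_{-1}=j]<1$. By submultiplicativity and the
Markov property, $\E\|\Phi_{t,0}\|^p$ decays geometrically. After the
localization at the start of Sec.~\ref{sec:proofs},
\[
\E\|x_t\|^p\le\E\|\Phi_{t,0}x_0\|^p
+\sum_{\tau<t}\E\|\Phi_{t,\tau+1}\|^p\,\E\|w_\tau\|^p\le c .
\]
Markov's inequality and Borel--Cantelli give $\|x_t\|=\OO(t^{2/p})$ a.s. \qed

\section{Proof of Proposition~\ref{prop:generic}}\label{app:generic}
It suffices to exhibit one system with $\mathcal A_{i,j}=\R^{n\times n}$ for all
$i,j$. Indeed, for each pair $(i,j)$ we can then choose $n^2$ paths whose
products are linearly independent for that system. The product of the
corresponding determinants is a nonzero polynomial in $(A_1,\dots,A_k)$, and the
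system is irreducible wherever it does not vanish.

The chain is aperiodic and $k\ge2$, so its transition graph has a simple cycle of
length less than $k$. Choose a mode $j_1$ on this cycle and a mode $j_2$ off it.
Let $A_{j_1}$ be diagonal with distinct nonzero entries, let $A_{j_2}$ be a
cyclic permutation matrix, and let all other matrices be $I$. The cycle shows
that $A_{j_1}\in\mathcal A_{j_1,j_1}$. A simple path from $j_1$ to $j_2$,
followed by a simple path back, shows that
$A_{j_2}A_{j_1}\in\mathcal A_{j_1,j_1}$. The space $\mathcal A_{j_1,j_1}$ is an
algebra containing $I$. It therefore contains all diagonal matrices and
$A_{j_2}$, and so equals $\R^{n\times n}$. All the matrices are invertible, so
paths from $j$ to $i$ through $j_1$ give $\mathcal A_{i,j}=\R^{n\times n}$. \qed

\end{document}
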